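\documentclass[11pt,reqno,oneside]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}[teo]{Lemma}
\newtheorem{co}[teo]{Corollary}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{hypothesis}[teo]{Hypothesis}
\theoremstyle{definition}
\newtheorem{defin}[teo]{Definition}
\newtheorem{obs}[teo]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\title[A sharp threshold for path continuity]{Lifting of Volterra kernels:\\ a sharp type--cotype threshold for path continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider Brownian Volterra processes whose kernel is a matrix coefficient of a strongly continuous semigroup on a Banach space of type $p$ and cotype $q$, where $1<p\le2\le q<\infty$. We show that such a lift guarantees continuous paths for all bounded predictable integrands if and only if $1/p-1/q<1/2$. Below this threshold we obtain a maximal inequality, based on a comparison theorem for random vectors that have small covariance and are dominated by a Gaussian in convex order. At and above the threshold, one explicit kernel has a lift on a UMD space of the given type and cotype, although its Gaussian Volterra process is almost surely unbounded on every interval. This kernel has no lift on any $L^r$ space, $1<r<\infty$.
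\end{abstract}

\maketitle

\noindent\emph{Keywords:} Volterra process; Markovian lift; UMD Banach space; type and cotype; convex order.

\section{Introduction}

We study the paths of the Volterra process
\begin{equation}\label{X}
X_t=\int_0^tK(t-s)\sigma_s\,dW_s,\qquad t\in[0,T],
\end{equation}
where $W$ is a real Brownian motion on a filtered probability space satisfying the usual conditions, $\sigma$ is predictable, and
\begin{equation}\label{lift}
K(t)=\langle g,S_t\nu\rangle,\qquad t\in[0,T].
\end{equation}
Here $S$ is a strongly continuous semigroup on a real Banach space $E$, $\nu\in E$ and $g\in E^*$. Formula \eqref{lift} is the basis of the Markovian lifts of Cuchiero and Teichmann \cite{CT}. Formally, it gives $X_t=\langle g,Z_t\rangle$ with
\begin{equation}\label{Z}
Z_t=\int_0^tS_{t-s}\nu\,\sigma_s\,dW_s .
\end{equation}

Di Nunno and Giordano \cite{DG} use such lifts in optimal control. They take $E$ to be a UMD space, with the aim of covering more kernels than Hilbert spaces allow. Their definition asks for a uniformly continuous semigroup, which forces $K$ to be an entire function. The shift and multiplication semigroups of their examples are only strongly continuous, and this is the setting we adopt. It leads to the following question. \emph{If a kernel has a lift on a UMD space, does its Volterra process have continuous paths? More generally, which geometry of $E$ guarantees this?} Continuity of $X$ is necessary for \eqref{Z} to define a process with continuous paths, in this or any other lift of $K$.

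Every kernel \eqref{lift} is continuous, but this is not enough. Brze\'zniak, Peszat and Zabczyk \cite{BPZ} showed by a category argument that there are continuous kernels for which $X$, with $\sigma=1$, is unbounded (see also \cite{KMR}). Dettweiler and van Neerven \cite{DvN} deduced that \eqref{Z} need not exist for rotations on the space of continuous periodic functions, which has neither nontrivial type nor finite cotype. In the positive direction, the factorization method \cite{DKZ,B} gives continuity of $Z$ for bounded $\sigma$ when $E$ is a UMD space of type $2$. Applied to the adjoint semigroup, it gives continuity of $X$ when $E$ is a UMD space of cotype $2$. Without type $2$ the integral \eqref{Z} may fail to exist, already in $L^p$ with $p<2$ \cite{vNW}, so this method does not reach spaces such as $L^p(\ell^q)$ with $p<2<q$. The recent Hilbert space counterexamples of Veraar and van Winden \cite{VW} concern a different obstruction, namely integrands that are only square integrable in time.

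We prove that, for $1<p\le2\le q<\infty$, a lift on a space of type $p$ and cotype $q$ guarantees continuity of $X$ for bounded $\sigma$ exactly when
\begin{equation}\label{gap}
\frac1p-\frac1q<\frac12 .
\end{equation}
The positive half needs neither the UMD property nor the existence of $Z$. It comes with a maximal inequality, which yields continuous solutions of controlled Volterra equations with Lipschitz coefficients. Whenever \eqref{gap} fails, including the case of equality, we lift the explicit kernel \eqref{Kstar} to a UMD space of type $p$ and cotype $q$. For this kernel and $\sigma=1$, the process $X$ is unbounded on every interval. Thus UMD spaces lift strictly more kernels than all the spaces $L^r$, $1<r<\infty$, together, but for some of the additional kernels no Banach space lift carries the process \eqref{Z}.

The main tool is Theorem \ref{comparison}. It states that a conditional expectation of a standard Gaussian vector, with covariance at most $\delta^2I$, is smaller than the Gaussian vector by a factor of almost $\delta^{2/q}$ in every norm of cotype $q$. Its proof iterates a coupling due to Hua, Song and Tudose \cite{HST} and controls the errors by an argument adapted from Pisier \cite{Pfact}.

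Section \ref{prel} collects the classical results we use. Section \ref{positive} proves continuity under \eqref{gap}. Section \ref{example} contains the counterexample and the resulting characterization, Theorem \ref{main}.

\section{Some preliminary results}\label{prel}

Banach spaces are real, $r'$ is the exponent conjugate to $r$, and $\T=\R/\mathbb Z$. We write $(\eps_i)$ for independent random signs, $(\gamma_i)$ for independent standard normal variables, and $G$ for a standard Gaussian vector in a finite dimensional Euclidean space. Constants $C$ may change from line to line.

\subsection{Lifts, type and cotype}

\begin{defin}
A \emph{lift} of $K:[0,T]\to\R$ on $E$ consists of a strongly continuous semigroup $S$ on $E$ and vectors $\nu\in E$, $g\in E^*$ satisfying \eqref{lift}. We put
\[
L_T=\sup_{t\le T}\|S_t\nu\|\cdot\sup_{t\le T}\|S_t^*g\|<\infty .
\]
\end{defin}

A space $E$ has \emph{type} $p\in[1,2]$, respectively \emph{cotype} $q\in[2,\infty)$, if for all finite families $(x_i)$ in $E$
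\[
\E\Big\|\sum\eps_ix_i\Big\|^p\le C\sum\|x_i\|^p,\qquad\text{respectively}\qquad \sum\|x_i\|^q\le c_E^q\,\E\Big\|\sum\eps_ix_i\Big\|^q .
\]
The following facts can be found in \cite{HNVW}. Every UMD space has type $p>1$ and finite cotype. For $1<r<\infty$, $L^r$ has type $\min(r,2)$ and cotype $\max(r,2)$. If $E$ has type $p>1$, then $E^*$ has cotype $p'$. All moments of the norm of a Rademacher or Gaussian sum are equivalent, and for centred Gaussian vectors they increase with the covariance. By symmetrization, independent centred vectors $\xi_i$ in a space of cotype $q$ satisfy
\begin{equation}\label{cot}
\sum\E\|\xi_i\|^q\le(2c_E)^q\,\E\Big\|\sum\xi_i\Big\|^q .
\end{equation}
Finally, if $E$ has type $p>1$, Pisier's $K$-convexity theorem \cite{PK} gives
\begin{equation}\label{Kconv}
\Big\|\sum\gamma_ix_i\Big\|_{L^2(\Omega;E)}\le C\sup\Big\{\sum\langle y_i,x_i\rangle:\ \Big\|\sum\gamma_iy_i\Big\|_{L^2(\Omega;E^*)}\le1\Big\}.
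\end{equation}

\subsection{Gaussian vectors and convex order}

The Maurey--Pisier inequality \cite[Theorem 2.2]{Pprob} states that, for a Lipschitz map $\phi$ from $\R^n$ to a finite dimensional normed space and $1\le q<\infty$,
\begin{equation}\label{MP}
\|\phi(G)-\E\phi(G)\|_{L^q}\le\frac\pi2\,\|\nabla\phi(G)G'\|_{L^q},
\end{equation}
where $G'$ is an independent copy of $G$. Caffarelli's theorem \cite{Caf} states that a probability measure with a log-concave density with respect to the law of $G$ is the law of $\Theta(G)$, where $\Theta$ is $1$-Lipschitz and is the gradient of a convex function.

\begin{defin}
We write $\eta\preceq G$ if $\eta$ has the law of $\E[G\mid\mathcal G]$ for some $\sigma$-algebra $\mathcal G$ on a probability space carrying $G$.
\end{defin}

By Strassen's theorem this is domination in the convex order. If $\eta\preceq G$ and $R$ is a linear contraction, then $R\eta\preceq G$, as one sees by conditioning $RG+(I-RR^\top)^{1/2}G'$ with $G'$ independent of $G$ and $\mathcal G$. The next lemma is due to Hua, Song and Tudose \cite[Proposition 3.3]{HST}, who also combine it with Caffarelli's theorem. We include their variational argument for completeness.

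\begin{lema}\label{coupling}
Let $\eta\preceq G$ take finitely many values $x_1,\dots,x_m$, with probabilities $p_i>0$. There are $1$-Lipschitz gradients of convex functions $\Theta_1,\dots,\Theta_m$ such that $\E\Theta_i(G)=x_i/2$ and $\Theta_\iota(G)$ is standard Gaussian whenever $\iota$ is independent of $G$ and has law $(p_i)$.
\end{lema}

\begin{proof}
Realize $\eta$ so that $\eta=\E[G\mid\eta]$ and put $w_i(x)=\frac12\PP(\eta=x_i\mid G=x)+\frac12p_i$. Then $\sum w_i=1$, $\E w_i(G)=p_i$ and $\E[Gw_i(G)]=p_ix_i/2$. For a tuple $\lambda=(\lambda_i)$ of affine functions let
\[
\Phi(\lambda)=\E\Big[\log\sum_ie^{\lambda_i(G)}-\sum_iw_i(G)\lambda_i(G)\Big].
\]
Adding a common affine function to all $\lambda_i$ does not change $\Phi$. On the subspace $\sum\lambda_i=0$,
\[
\Phi(\lambda)\ge\E\sum_iw_i(G)\big(\max_j\lambda_j(G)-\lambda_i(G)\big)\ge\frac m2\,\min_ip_i\cdot\E\max_j\lambda_j(G).
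\]
The last expectation is positively homogeneous in $\lambda$ and positive for $\lambda\ne0$. Hence $\Phi$ has a global minimizer. The first order conditions there say that the log-concave functions $f_i=e^{\lambda_i}/\sum_je^{\lambda_j}$ satisfy $\E f_i(G)=p_i$ and $\E[Gf_i(G)]=p_ix_i/2$. Let $\Theta_i$ be Caffarelli's map for the density $f_i/p_i$. Since $\sum f_i=1$, the vector $\Theta_\iota(G)$ is standard Gaussian.
\end{proof}

\subsection{Stationary processes on the circle}

For a real $\kappa\in L^2(\T)$, the stationary Gaussian process
\[
Y^\kappa_t=\int_0^1\kappa(t-s)\,dW_s,\qquad t\in\T,
\]
has the continuous canonical pseudometric $d_\kappa(t,t')=\|\kappa(t-\cdot)-\kappa(t'-\cdot)\|_{L^2(\T)}$. Let $w(\kappa)$ be the supremum of $\E\max_{t\in D}Y^\kappa_t$ over finite sets $D\subset\T$.

\begin{prop}\label{classical}
Suppose that $w(\kappa)<\infty$.
\begin{itemize}
\item[i)] If a process $(V_t)_{t\in\T}$ satisfies $V_0=0$ and $\E e^{a(V_t-V_{t'})}\le e^{a^2d_\kappa(t,t')^2/2}$ for all $a\in\R$ and $t,t'\in\T$, then it has a continuous version, and $\E\sup_t|V_t|\le Cw(\kappa)$ with $C$ universal.
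\item[ii)] We have $\sum_{l\ge0}\big(\sum_{2^l\le|n|<2^{l+1}}|\hat\kappa(n)|^2\big)^{1/2}<\infty$.
\end{itemize}
\end{prop}

Part i) combines Fernique's theorem, which bounds the entropy integral of the invariant pseudometric $d_\kappa$ by $Cw(\kappa)$, with Dudley's theorem. See \cite[Chapters 11 and 13]{LeT}. Part ii) is the Paley--Zygmund necessary condition for a Gaussian Fourier series to be bounded \cite[Chapters 8 and 14]{Kah}.

\section{The continuity problem}\label{positive}

Our positive results hold under the following assumption.

\begin{hypothesis}\label{H}
The Banach space $E$ has type $p$ and cotype $q$, where $1<p\le2\le q<\infty$ and $1/p-1/q<1/2$.
\end{hypothesis}

We will extend $K$ to a periodic function $\kappa$ which is the convolution of an $E$-valued and an $E^*$-valued function, and show that $w(\kappa)<\infty$. Section \ref{sec:comp} proves a finite dimensional comparison theorem. Section \ref{sec:per} applies it in both $E$ and $E^*$ to estimate $w(\kappa)$, and Section \ref{sec:max} returns to \eqref{X}.

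\subsection{On dominated vectors with small covariance}\label{sec:comp}

Let $F$ have cotype $q\in[2,\infty)$ and let $v:\R^n\to F$ be linear. For a random vector $\xi$ in $\R^n$ and an $n\times n$ matrix $A$, put
\[
[\xi]=\|v\xi\|_{L^q(\Omega;F)},\qquad \ell(A)=[AG].
\]
Thus $\ell$ is a seminorm on matrices. The following perturbation argument is adapted from the proof of Pisier's factorization theorem \cite{Pfact}.

\begin{lema}\label{matrix}
Let $0<\delta\le1$, and let $H$ be a random symmetric matrix with $0\le H\le I$ and $\E H\le\delta^2I$. Then $\E\,\ell(H)^q\le C\delta^2[G]^q$, where $C$ depends only on $q$ and $c_F$.
\end{lema}

\begin{proof}
Call a finite family $(A_i)$ admissible if $\sum A_iA_i^\top\le I$, and let $\Gamma$ be the supremum of $\sum\ell(A_i)^q$ over admissible families. Applying \eqref{cot} to the vectors $A_iG_i$, with $G_i$ independent copies of $G$, gives $\Gamma\le(2c_F)^q[G]^q$.

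Put $H'=\frac12(H+\delta^2I-\E H)$. Then $H/2\le H'\le I$, $\E H'=\delta^2I/2$, and
\[
(I-H')^2+\tfrac12H^2\le I-H'+\tfrac12H\le I .
\]
If $(A_i)$ is admissible, the matrices $(I-H')A_i$ together with $H/\sqrt2$ therefore form an admissible family. Taking expectations and using Jensen's inequality, we get
\[
2^{-q/2}\,\E\,\ell(H)^q+(1-\delta^2/2)^q\sum\ell(A_i)^q\le\Gamma .
\]
The supremum over $(A_i)$ gives $\E\,\ell(H)^q\le2^{q/2}\Gamma\big(1-(1-\delta^2/2)^q\big)\le2^{q/2-1}q\,\Gamma\delta^2$.
\end{proof}

The next estimate is a version of the quantum union bound for products of projections \cite{Gao}.

\begin{lema}\label{union}
Let $H_1,\dots,H_M$ be symmetric matrices with $0\le H_k\le I$. For every $a\in\R^n$,
\[
|a|^2-\langle a,(I-H_M)\cdots(I-H_1)a\rangle\le2\sum_{k=1}^M\langle a,H_ka\rangle .
\]
\end{lema}

\begin{proof}
Let $s=\sum_k\langle a,H_ka\rangle$, $d_0=0$ and $d_k=a-(I-H_k)\cdots(I-H_1)a$. Then $d_k=(I-H_k)d_{k-1}+H_ka$. Convexity of the square, used in an eigenbasis of $H_k$, gives
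\[
|d_k|^2\le|d_{k-1}|^2-\langle d_{k-1},H_kd_{k-1}\rangle+\langle a,H_ka\rangle .
\]
Hence $\sum_k\langle d_{k-1},H_kd_{k-1}\rangle\le s$. By the Cauchy--Schwarz inequality, $\langle a,d_M\rangle=s-\sum_k\langle a,H_kd_{k-1}\rangle\le2s$.
\end{proof}

\begin{teo}\label{comparison}
Let $F$ have cotype $q\in[2,\infty)$ and let $0<\beta<2/q$. There is a constant $C$, depending only on $q$, $\beta$ and $c_F$, with the following property. If $v:\R^n\to F$ is linear, $\delta>0$, $\eta\preceq G$ and $\E\,\eta\eta^\top\le\delta^2I$, then
\[
\|v\eta\|_{L^q(\Omega;F)}\le C\delta^\beta\,\|vG\|_{L^q(\Omega;F)} .
\]
\end{teo}

\begin{proof}
Normalize $[G]=1$. Conditioning preserves both assumptions on $\eta$, so by martingale convergence it suffices to consider $\eta$ with finitely many values. Let $\theta(\delta)$ be the supremum of $[\eta]$ over all such $\eta$. Jensen's inequality gives $\theta\le1$.

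Fix such an $\eta$, with $\delta\le1$, and an integer $M\ge2$. We construct a dominated vector which is close to half the sum of $M$ independent copies of $\eta$. Take $x_i,p_i,\Theta_i$ from Lemma \ref{coupling}. Let $G_0,\iota_1,\dots,\iota_M$ be independent, with $G_0$ standard Gaussian and each $\iota_k$ of law $(p_i)$. Define
\[
G_k=\Theta_{\iota_k}(G_{k-1}),\qquad \eta_k=x_{\iota_k},\qquad H_k=I-\nabla\Theta_{\iota_k}(G_{k-1}).
\]
Each $G_{k-1}$ is standard Gaussian and independent of $\iota_k$, and $G_M$ is standard Gaussian. In particular, almost surely $\Theta_{\iota_k}$ is differentiable at $G_{k-1}$, and $H_k$ is symmetric with $0\le H_k\le I$. The vector
\[
\tilde\eta=\E[G_M\mid\iota_1,\dots,\iota_M]=\E[G_M-G_0\mid\iota_1,\dots,\iota_M]
\]
takes finitely many values and satisfies $\tilde\eta\preceq G$.

We first bound its covariance. Let $|a|=1$. The Gaussian Poincar\'e inequality, applied conditionally on $\iota_k$, gives
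\[
1=\E\langle a,G_k\rangle^2\le\tfrac14\E\langle a,\eta_k\rangle^2+\E|(I-H_k)a|^2\le\tfrac14\delta^2+1-\E\langle a,H_ka\rangle .
\]
Therefore
\begin{equation}\label{EH}
\E H_k\le\tfrac14\delta^2I .
\end{equation}
Given the indices, $G_M$ is a Lipschitz function of $G_0$ whose derivative is almost surely $(I-H_M)\cdots(I-H_1)$. Gaussian integration by parts, Lemma \ref{union} and \eqref{EH} yield
\[
\E\langle a,\tilde\eta\rangle^2\le\E\langle a,G_M-G_0\rangle^2=2-2\,\E\langle a,(I-H_M)\cdots(I-H_1)a\rangle\le M\delta^2 .
\]
Thus $[\tilde\eta]\le\theta(\sqrt M\delta)$.

Next, put $D_k=G_{k-1}-G_k+\eta_k/2$. Given $\iota_k$, this is a centred Lipschitz function of $G_{k-1}$ with derivative $H_k$. By \eqref{MP}, \eqref{EH} and Lemma \ref{matrix}, we have $[D_k]\le C\delta^{2/q}$. Moreover,
\[
\frac12\sum_{k=1}^M\eta_k=\tilde\eta+\sum_{k=1}^M\E[D_k\mid\iota_1,\dots,\iota_M].
\]
The $\eta_k$ are independent centred copies of $\eta$, so \eqref{cot} gives $M^{1/q}[\eta]\le2c_F[\sum_k\eta_k]$. Taking the supremum over $\eta$, we obtain
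\begin{equation}\label{recursion}
\theta(\delta)\le4c_FM^{-1/q}\,\theta(\sqrt M\delta)+C_M\delta^{2/q},\qquad0<\delta\le1,
\end{equation}
where $C_M$ depends only on $M$, $q$ and $c_F$.

Since $\beta<2/q$, we can choose $M$ with $4c_FM^{\beta/2-1/q}\le1/2$. The function $\vartheta(\delta)=\delta^{-\beta}\theta(\delta)$ then satisfies $\vartheta(\delta)\le\frac12\vartheta(\sqrt M\delta)+C_M$ for $\delta\le1$, and $\vartheta(\delta)\le1$ for $\delta\ge1$. Finitely many iterations give $\vartheta(\delta)\le1+2C_M$.
\end{proof}

\begin{obs}
No exponent larger than $2/q$ is possible. In $F=\ell^q$, keep each coordinate of $G$ independently with probability $\delta^2$ and replace the others by zero. The resulting vector satisfies the assumptions, and $[\eta]=\delta^{2/q}[G]$.
\end{obs}

\subsection{On periodic convolutions}\label{sec:per}

The first step of the next proof, averaging around a maximizer, is in the spirit of the Marcus--Pisier duality between random Fourier series and Fourier multipliers \cite{MaP}.

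\begin{prop}\label{periodic}
Assume Hypothesis \ref{H}. Let $f\in L^p(\T;E)$, and let $h:\T\to E^*$ be weak$^*$ measurable with $\|h(s)\|\le\bar h(s)$ for some $\bar h\in L^{q'}(\T)$. Suppose that
\[
\kappa(t)=\int_\T\langle h(s),f(t-s)\rangle\,ds
\]
belongs to $L^2(\T)$. Then $w(\kappa)\le C\|f\|_{L^p}\|\bar h\|_{L^{q'}}$, where $C$ depends only on $E,p,q$.
\end{prop}

\begin{proof}
Let $\calP_N\subset L^2(\T)$ be the space of real trigonometric polynomials of degree at most $N$, and let $G$ be a standard Gaussian vector in $\calP_N$. The covariance of the process $\kappa*G$ converges to that of $Y^\kappa$ as $N\to\infty$. It therefore suffices to bound $\E\max_t(\kappa*G)(t)$ uniformly in $N$.

Let $\tau$ be the smallest maximizer in $[0,1)$ and put $m=\E\,G(\cdot+\tau)\in\calP_N$. Then
\[
\E\max_t(\kappa*G)(t)=(\kappa*m)(0)=\int_\T\langle h(s),(m*f)(-s)\rangle\,ds .
\]
By H\"older's inequality, it remains to prove
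\begin{equation}\label{mult}
\|m*f\|_{L^q(\T;E)}\le C\|f\|_{L^p(\T;E)} .
\end{equation}

Let $U$ be uniform on $\T$ and independent of $G$. Then $U-\tau$ is also uniform and independent of $G$. Translations are orthogonal on $\calP_N$, so $G(\cdot+\tau-U)$ is standard Gaussian. Conditioning it on $U$ shows that
\[
m(\cdot-U)\preceq G .
\]
For any $\phi\in\calP_N$, the second moment operator of the random vector $\phi(\cdot-U)$ is the Fourier multiplier $|\hat\phi|^2$. In particular, $|\hat m|\le1$. For $j\ge1$ put
\[
\delta_j=2^{-j},\qquad\Lambda_j=\{n:\delta_j<|\hat m(n)|\le2\delta_j\},\qquad Q_j(t)=\sum_{n\in\Lambda_j}e^{2\pi int}.
\]
The sets $\Lambda_j$ are symmetric, and $m=\sum_jm*Q_j$.

Fix $j$ and let $(\varphi_i)$ be an orthonormal basis of the real polynomials with spectrum in $\Lambda_j$. The multiplier equal to $\delta_j/\hat m$ on $\Lambda_j$ and to zero elsewhere is a contraction of $\calP_N$. Hence
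\[
\delta_j\sum_i\varphi_i(U)\varphi_i=\delta_jQ_j(\cdot-U)\preceq G,
\]
and this vector has covariance at most $\delta_j^2I$. Let $F$ have cotype $r$, let $0<\beta<2/r$, and let $y_i\in F$. Apply Theorem \ref{comparison} to the map sending $\varphi_i$ to $y_i$ and vanishing on the orthogonal complement of the $\varphi_i$. By the equivalence of Gaussian moments,
\begin{equation}\label{synth}
\Big\|\sum\varphi_iy_i\Big\|_{L^r(\T;F)}\le C\delta_j^{\beta-1}\Big\|\sum\gamma_iy_i\Big\|_{L^2(\Omega;F)} .
\end{equation}

Condition \eqref{gap} is equivalent to $2/p'+2/q>1$. Choose positive $\beta_1<2/p'$ and $\beta_2<2/q$ with $\beta_1+\beta_2>1$. Put $x_i=\int_\T\varphi_if$. For $y_i\in E^*$, estimate \eqref{synth} in $E^*$ gives
\[
\sum\langle y_i,x_i\rangle=\int_\T\Big\langle\sum\varphi_iy_i,f\Big\rangle\le C\delta_j^{\beta_1-1}\Big\|\sum\gamma_iy_i\Big\|_{L^2}\|f\|_{L^p}.
\]
By \eqref{Kconv}, $\|\sum\gamma_ix_i\|_{L^2}\le C\delta_j^{\beta_1-1}\|f\|_{L^p}$. Now
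\[
m*Q_j*f=\sum(m*\varphi_i)x_i=\sum\varphi_iz_i,
\]
where $(z_i)$ is the image of $(x_i)$ under a real matrix of operator norm at most $2\delta_j$. Comparison of covariances gives $\|\sum\gamma_iz_i\|_{L^2}\le2\delta_j\|\sum\gamma_ix_i\|_{L^2}$. Using \eqref{synth} in $E$, we conclude that
\[
\|m*Q_j*f\|_{L^q(\T;E)}\le C\delta_j^{\beta_1+\beta_2-1}\|f\|_{L^p(\T;E)} .
\]
The constant does not depend on $j$ or $N$, and summation over $j$ proves \eqref{mult}.
\end{proof}

\subsection{Continuity of the Volterra process}\label{sec:max}

\begin{teo}\label{maximal}
Let $K$ have a lift on a space $E$ satisfying Hypothesis \ref{H}. Let $\sigma$ be predictable with $|\sigma_t|\le\Xi_t$, where $\Xi$ is continuous, adapted and nondecreasing, and $\E\,\Xi_T<\infty$. Then \eqref{X} has a continuous version, and
\begin{equation}\label{maxineq}
\E\sup_{t\le T}|X_t|\le C\sqrt T\,L_T\,\E\,\Xi_T,
\end{equation}
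where $C$ depends only on $E,p,q$.
\end{teo}

\begin{proof}
Decreasing $p$ and increasing $q$ slightly, we may assume $p<2<q$. By rescaling time in $S$ and $W$, we may assume $T=1/3$. This accounts for the factor $\sqrt T$. Define $1$-periodic functions by
\[
f(s)=s^{-1/2}S_s\nu,\qquad h(s)=\pi^{-1}s^{-1/2}S_s^*g,\qquad0<s\le1/3,
\]
and by zero on $(1/3,1]$. Their convolution $\kappa$ is bounded by $L_T$, vanishes on $[-1/3,0]$ and equals $K$ on $(0,1/3]$, because $\int_0^t(s(t-s))^{-1/2}ds=\pi$. Since $p<2$ and $q'<2$, Proposition \ref{periodic} gives $w(\kappa)\le CL_T$.

For $l\in\mathbb Z$ and $t\in\T$ put
\[
V^l_t=\int_0^T\kappa(t-s)\,\sigma_s\mathbf 1_{\{2^{l-1}<\Xi_s\le2^l\}}\,dW_s .
\]
Then $V_0^l=0$, and $X_t=\sum_lV_t^l$ in probability for each $t\in[0,T]$. Let $\rho_l=\inf\{t:\Xi_t>2^{l-1}\}\wedge T$. The event $\Omega_l=\{\rho_l<T\}=\{\Xi_T>2^{l-1}\}$ belongs to $\mathcal F_{\rho_l}$, and the integrand vanishes before $\rho_l$. Thus $V^l_t=0$ almost surely outside $\Omega_l$.

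The stochastic integral $2^{-l}(V^l_t-V^l_{t'})$ has quadratic variation at most $d_\kappa(t,t')^2$. If $\PP(\Omega_l)>0$, its exponential martingale, started at $\rho_l$, shows that $2^{-l}V^l$ satisfies the assumptions of Proposition \ref{classical}\,i) under $\PP(\,\cdot\mid\Omega_l)$. Hence each $V^l$ has a continuous version, and
\[
\sum_l\E\sup_t|V_t^l|\le CL_T\sum_l2^l\,\PP(\Xi_T>2^{l-1})\le4CL_T\,\E\,\Xi_T .
\]
The series $\sum_lV^l$ therefore converges uniformly almost surely, and both claims follow.
\end{proof}

\begin{co}\label{control}
Let $K$ have a lift on a space satisfying Hypothesis \ref{H}, and let $x\in C([0,T])$. Let $\mathcal U\subset\R$ be closed, and let $b,\sigma:[0,T]\times\R\times\mathcal U\to\R$ be measurable, and Lipschitz with linear growth in the second variable, uniformly in the others. For every predictable $\mathcal U$-valued control $u$, the equation
\[
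X_t=x(t)+\int_0^tK(t-s)b(s,X_s,u_s)\,ds+\int_0^tK(t-s)\sigma(s,X_s,u_s)\,dW_s
\]
has a unique continuous adapted solution with $\E\sup_{t\le T}|X_t|<\infty$.
\end{co}

\begin{proof}
Let $\Psi X$ denote the right-hand side. Theorem \ref{maximal}, with $\Xi_t=C(1+\sup_{s\le t}|X_s|)$, shows that $\Psi$ preserves the class of continuous adapted processes with integrable supremum. If $X=X'$ on $[0,a]$, then $\Psi X=\Psi X'$ there. Applying \eqref{maxineq} to the Brownian motion restarted at $a$ gives, for $a+r\le T$,
\[
\E\sup_{t\le a+r}|(\Psi X)_t-(\Psi X')_t|\le C(r+\sqrt r)\,\E\sup_{t\le a+r}|X_t-X'_t|,
\]
with $C$ independent of $a$ and $r$. The contraction principle now applies on consecutive intervals of a fixed small length.
\end{proof}

\section{A liftable kernel with unbounded paths}\label{example}

For $k\ge1$ let $B_k=\{2^k,\dots,2^{k+1}-1\}$. The arcs $I_j=[j2^{-k},(j+1)2^{-k})$ modulo $1$, $j\in B_k$, partition $\T$. Let $\chi_j$ be the symmetric tent function of height one on $I_j$, extended by zero on the rest of $\T$. Consider the kernel
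\begin{equation}\label{Kstar}
K_*(t)=\sum_{k\ge1}\frac{2^{-k/2}}{k}\sum_{j\in B_k}\chi_j(t)\cos(2\pi4^jt).
\end{equation}
The series converges uniformly, so $K_*$ is continuous and $1$-periodic.

Let $\Sigma=\{1,2,\dots\}\times\T$ carry the product of counting and Lebesgue measure. In this section $\ell^q$ consists of complex sequences indexed by $j\ge2$, and is regarded as a real space with the pairing $\operatorname{Re}\sum g_jz_j$. The Lorentz space $L^{p,2}(\Sigma)$ consists of the functions whose decreasing rearrangement $\phi^*$ satisfies $\int_0^\infty(s^{1/p}\phi^*(s))^2\,ds/s<\infty$. We give it its usual rearrangement invariant norm.

\begin{lema}\label{lorentz}
For $1<p<2<q<\infty$, the space $E=L^{p,2}(\Sigma;\ell^q)$ is UMD and has type $p$ and cotype $q$.
\end{lema}

\begin{proof}
The space is UMD because it is a real interpolation space $(L^{p_0}(\Sigma;\ell^q),L^{p_1}(\Sigma;\ell^q))_{\theta,2}$ with $1<p_0<p<p_1<\infty$, see \cite{BL,HNVW}. The lattice $L^{p,2}$ has type $p$ and cotype $2$ \cite{Cre}. In particular it is $q$-concave \cite[Section 1.f]{LiT}, which means that $(\sum\|\phi_i\|^q)^{1/q}\le C\|(\sum|\phi_i|^q)^{1/q}\|$.

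For $z\in E$ write $|z|$ for its pointwise $\ell^q$ norm. By $q$-concavity and the cotype $q$ of $\ell^q$,
\[
\Big(\sum\|z_i\|_E^q\Big)^{1/q}\le C\,\Big\|\E\Big|\sum\eps_iz_i\Big|\Big\|_{L^{p,2}}\le C\,\E\Big\|\sum\eps_iz_i\Big\|_E .
\]
By $q$-concavity, the type $2$ of $\ell^q$, Khintchine's inequality and the type $p$ of $L^{p,2}$,
\begin{align*}
\E\Big\|\sum\eps_iz_i\Big\|_E&\le C\,\Big\|\Big(\E\Big|\sum\eps_iz_i\Big|^q\Big)^{1/q}\Big\|_{L^{p,2}}\le C\,\Big\|\Big(\sum|z_i|^2\Big)^{1/2}\Big\|_{L^{p,2}}\\
&\le C\,\E\Big\|\sum\eps_i|z_i|\Big\|_{L^{p,2}}\le C\Big(\sum\|z_i\|_E^p\Big)^{1/p}.\qedhere
\end{align*}
\end{proof}

\begin{prop}\label{liftstar}
Let $1<p<2<q<\infty$ and $1/p-1/q\ge1/2$. Then $K_*$ has a lift on $L^{p,2}(\Sigma;\ell^q)$ given by a group of isometries. If $1/p-1/q>1/2$, the same holds on $L^p(\Sigma;\ell^q)$.
\end{prop}

\begin{proof}
On either space, the formula
\[
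(S_tz)_j(k,x)=e^{2\pi i4^jt}z_j(k,x-t)
\]
defines a group of isometries. It is strongly continuous, since the functions that are continuous in $x$ and vanish for all but finitely many pairs $(k,j)$ are dense. Choose $\alpha\in(1/p',1/2)$ and let $I_j^+$ be the right half of $I_j$. For $j\in B_k$ set
\[
\nu_j(k,x)=2k^{\alpha-1}2^{k/2}\,\mathbf 1_{[0,2^{-k-1})}(x),\qquad g_j(k,x)=k^{-\alpha}\,\mathbf 1_{I_j^+}(x),
\]
and set both equal to zero for $j\notin B_k$.

We have $\|g(k,x)\|_{\ell^{q'}}\le k^{-\alpha}$, so the rearrangement of this function is at most $\min(1,s^{-\alpha})$. As $\alpha>1/p'$, it belongs to $L^{p',2}$ and to $L^{p'}$. By H\"older's inequality, $g$ defines a bounded functional on both spaces. Next,
\[
\|\nu(k,x)\|_{\ell^q}=2k^{\alpha-1}2^{k(1/2+1/q)}\,\mathbf 1_{[0,2^{-k-1})}(x).
\]
This function is in $L^p(\Sigma)$ if $1/2+1/q<1/p$. If $1/2+1/q\le1/p$, move its $k$-th piece to the interval $[2^{-k-1},2^{-k})$. The result is bounded by a multiple of the decreasing function $s^{-1/p}(2+|\log s|)^{\alpha-1}$ on $(0,1/2)$, which is in $L^{p,2}$ because $\alpha<1/2$.

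Finally, for $j\in B_k$ the arcs $t+[0,2^{-k-1})$ and $I_j^+$ intersect in a set of measure $2^{-k-1}\chi_j(t)$. Hence $\langle g,S_t\nu\rangle=K_*(t)$.
\end{proof}

\begin{prop}\label{unbounded}
For all compact intervals $I,J\subset[0,\infty)$ of positive length,
\[
\sup_{t\in I\cap\Q}\Big|\int_JK_*(t-s)\,dW_s\Big|=\infty\qquad\text{almost surely}.
\]
\end{prop}

\begin{proof}
Denote the integral by $V_t$. By the zero--one law and Fernique's integrability theorem, the supremum of a countable Gaussian family is either almost surely infinite or integrable \cite[Chapter 3]{LeT}. Suppose that it is integrable.

After shrinking $I$, we can choose $\psi\in C_c^1(\R)$, equal to one on some interval, such that the functions $\psi(t-\cdot)$, $t\in I$, are supported in one subinterval of $J$ of length less than one. Let $\bar\psi$ be the $1$-periodization of $\psi$ and put $\kappa=\bar\psi K_*$. For $t,t'\in I$,
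\[
d_\kappa(t,t')=\|(\psi K_*)(t-\cdot)-(\psi K_*)(t'-\cdot)\|_{L^2(J)}\le C\|V_t-V_{t'}\|_{L^2(\Omega)}+C|t-t'| .
\]
The Sudakov--Fernique comparison with a multiple of $V_t+t\gamma_1$, where $\gamma_1$ is independent of $W$, bounds the expected maxima of $Y^\kappa$ over finite subsets of $I$. By stationarity, $w(\kappa)<\infty$. Let $P_i$ be the projection of $L^2(\T)$ onto the frequencies $4^i/2\le|n|<2\cdot4^i$. Proposition \ref{classical}\,ii) gives
\begin{equation}\label{PZ}
\sum_{i\ge2}\|P_i\kappa\|_2<\infty .
\end{equation}

Put $\kappa_j(t)=\bar\psi(t)\chi_j(t)\cos(2\pi4^jt)$. The function $\bar\psi\chi_j$ has Lipschitz constant at most $Cj$, so its Fourier coefficients with $|n|\ge R$ have $\ell^2$ norm at most $Cj/R$. Consequently,
\[
\|\kappa_j-P_j\kappa_j\|_2\le Cj4^{-j},\qquad\|P_i\kappa_j\|_2\le Cj4^{-\max(i,j)}\quad(i\ne j).
\]
These bounds are summable over $i$ and $j$. Hence
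\[
\sum_{i\ge2}\|P_i\kappa\|_2\ge\sum_{k\ge1}\frac{2^{-k/2}}k\sum_{j\in B_k}\|\kappa_j\|_2-C .
\]
For some $c>0$ and all large $k$, at least $c2^k$ indices $j\in B_k$ satisfy $\bar\psi=1$ on $I_j$. The middle half of $I_j$ contains a whole number of periods of the cosine, and $\chi_j\ge1/2$ there. Thus $\|\kappa_j\|_2\ge2^{-k/2}/4$ for these indices. The $k$-th term of the last series is then at least $c/(4k)$, which contradicts \eqref{PZ}.
\end{proof}

\begin{co}\label{nolift}
Let $K=K_*$ on $[0,T]$ and $\sigma=1$.
\begin{itemize}
\item[i)] Every version of \eqref{X} is almost surely unbounded on every subinterval of $[0,T]$ of positive length.
\item[ii)] The kernel has no lift on a space satisfying Hypothesis \ref{H}. In particular, it has none on a Hilbert space or on $L^r$, $1<r<\infty$.
\item[iii)] For every lift of the kernel on any Banach space $E$, and every $a\in(0,T)$, there is no $E$-valued random variable $Z_a$ such that, for each $y\in E^*$,
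\[
\langle y,Z_a\rangle=\int_0^a\langle y,S_{a-s}\nu\rangle\,dW_s\qquad\text{almost surely}.
\]
\end{itemize}
\end{co}

\begin{proof}
For $0<a\le t\le T$ we have $\E[X_t\mid\mathcal F_a]=\int_0^aK_*(t-s)\,dW_s$. Proposition \ref{unbounded} and Jensen's inequality show that $\sup_{t\in[a,b]\cap\Q}|X_t|$ is not integrable when $a<b\le T$. It is therefore almost surely infinite, and taking rational $a,b$ proves i). Part ii) follows from i) and Theorem \ref{maximal}. In iii), the choice $y=S_{t-a}^*g$ would give $\int_0^aK_*(t-s)\,dW_s=\langle g,S_{t-a}Z_a\rangle$ for all rational $t\in[a,T]$, almost surely. The right-hand side is bounded in $t$, contrary to Proposition \ref{unbounded}.
\end{proof}

We can now answer the question of the introduction.

\begin{teo}\label{main}
Let $T>0$ and $1<p\le2\le q<\infty$. The following are equivalent.
\begin{itemize}
\item[i)] $1/p-1/q<1/2$.
\item[ii)] For every kernel with a lift on a Banach space of type $p$ and cotype $q$, and every bounded predictable $\sigma$, the process \eqref{X} has a continuous version.
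\item[iii)] For every kernel with a lift on a UMD space of type $p$ and cotype $q$, the process \eqref{X} with $\sigma=1$ has a version with bounded paths.
\end{itemize}
\end{teo}

\begin{proof}
Theorem \ref{maximal} shows that i) implies ii), which clearly implies iii). If i) fails, then $p<2<q$. In that case Lemma \ref{lorentz}, Proposition \ref{liftstar} and Corollary \ref{nolift} show that $K_*$ violates iii).
\end{proof}

\begin{obs}
For the particular spaces $L^p(\ell^q)$ with $1<p<2<q<\infty$, a lift guarantees continuity when $1/p-1/q<1/2$ and does not when $1/p-1/q>1/2$. In the case of equality our counterexample uses $L^{p,2}(\ell^q)$. We do not know whether one exists on $L^p(\ell^q)$ itself.
\end{obs}

\begin{thebibliography}{99}

\bibitem{BL} J.~Bergh and J.~L\"ofstr\"om. \emph{Interpolation Spaces: An Introduction}. Springer, 1976.

\bibitem{B} Z.~Brze\'zniak. On stochastic convolution in Banach spaces and applications. \emph{Stochastics and Stochastics Reports}, 61:245--295, 1997.

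\bibitem{BPZ} Z.~Brze\'zniak, S.~Peszat, and J.~Zabczyk. Continuity of stochastic convolutions. \emph{Czechoslovak Mathematical Journal}, 51:679--684, 2001.

\bibitem{Caf} L.~A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Communications in Mathematical Physics}, 214:547--563, 2000.

\bibitem{Cre} J.~Creekmore. Type and cotype in Lorentz $L_{pq}$ spaces. \emph{Indagationes Mathematicae}, 43:145--152, 1981.

\bibitem{CT} C.~Cuchiero and J.~Teichmann. Generalized Feller processes and Markovian lifts of stochastic Volterra processes: the affine case. \emph{Journal of Evolution Equations}, 20:1301--1348, 2020.

\bibitem{DKZ} G.~Da~Prato, S.~Kwapie\'n, and J.~Zabczyk. Regularity of solutions of linear stochastic equations in Hilbert spaces. \emph{Stochastics}, 23:1--23, 1987.

\bibitem{DvN} J.~Dettweiler and J.~van Neerven. Continuity versus nonexistence for a class of linear stochastic Cauchy problems driven by a Brownian motion. \emph{Czechoslovak Mathematical Journal}, 56:579--586, 2006.

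\bibitem{DG} G.~Di~Nunno and M.~Giordano. Lifting of Volterra processes: optimal control in UMD Banach spaces. arXiv preprint, June 2023.

\bibitem{Gao} J.~Gao. Quantum union bounds for sequential projective measurements. \emph{Physical Review A}, 92:052331, 2015.

\bibitem{HST} D.~Hua, A.~Song, and S.~Tudose. On Talagrand's convexity conjecture. arXiv:2605.10908, 2026.

\bibitem{HNVW} T.~Hyt\"onen, J.~van Neerven, M.~Veraar, and L.~Weis. \emph{Analysis in Banach Spaces}, Volumes I and II. Springer, 2016 and 2017.

\bibitem{Kah} J.-P. Kahane. \emph{Some Random Series of Functions}. Cambridge University Press, second edition, 1985.

\bibitem{KMR} S.~Kwapie\'n, M.~B. Marcus, and J.~Rosi\'nski. Two results on continuity and boundedness of stochastic convolutions. \emph{Annales de l'I.H.P. Probabilit\'es et Statistiques}, 42:553--566, 2006.

\bibitem{LeT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

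\bibitem{LiT} J.~Lindenstrauss and L.~Tzafriri. \emph{Classical Banach Spaces II: Function Spaces}. Springer, 1979.

\bibitem{MaP} M.~B. Marcus and G.~Pisier. \emph{Random Fourier Series with Applications to Harmonic Analysis}. Princeton University Press, 1981.

\bibitem{vNW} J.~van Neerven and L.~Weis. Stochastic integration of functions with values in a Banach space. \emph{Studia Mathematica}, 166:131--170, 2005.

\bibitem{PK} G.~Pisier. Holomorphic semi-groups and the geometry of Banach spaces. \emph{Annals of Mathematics}, 115:375--392, 1982.

\bibitem{Pfact} G.~Pisier. Factorization of operators through $L_{p\infty}$ or $L_{p1}$ and non-commutative generalizations. \emph{Mathematische Annalen}, 276:105--136, 1986.

\bibitem{Pprob} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206, pages 167--241. Springer, 1986.

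\bibitem{VW} M.~Veraar and J.~van Winden. No free lunch for continuity of stochastic convolutions. arXiv:2609.12688, 2026.

\end{thebibliography}

\end{document}
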